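# A Short Cavity Proof of the Asymptotic Dynamics of Alternating Minimization for Bilinear Regression

Claude

*Autonomous unpublished manuscript*

## Abstract

Okajima and Takahashi predicted, by the replica method, that alternating minimization for bilinear regression with Gaussian covariates is described in the proportional limit by a Gaussian process with memory. This note gives a short proof of their prediction, including existence and uniqueness of the solution of their saddle point equations. The whole trajectory is treated as the root of one triangular system, so that a single cavity estimate serves all iterations. The result covers every biconvex loss with a continuous, polynomially bounded Hessian, and in particular the square loss. The failure of retrieval from a random initialization then follows from a change of sign.

## 1 Introduction

Alternating minimization (AM) attacks a function of two vectors by optimizing them in turn. Starting from $\hat u^0=u^0$, it computes

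$$
\hat v^t=\arg\min_v\mathcal L(\hat u^{t-1},v),\qquad \hat u^t=\arg\min_u\mathcal L(u,\hat v^t),\qquad t=1,2,\dots \tag{1}
$$

When each step receives fresh data, sharp predictions for bilinear regression are known [2]. When the data are reused, each step depends on the entire past. Okajima and Takahashi [1] treated this case with a chain of replicated systems at separated temperatures. Their main result, equation (44) of [1], identifies the joint law of the coordinates of the iterates with an explicit Gaussian process. The derivation assumes replica symmetry and is not rigorous.

The closest rigorous theory is that of Celentano, Cheng, Pananjady and Verchand [3], who establish state evolution for sequences of saddle point problems. They construct the limit by a Hilbert space lifting, and prove convergence by Gaussian conditioning and a sequential form of Gordon's inequality. Their theory allows nonseparable updates and gives finite-sample bounds, which we do not attempt. It assumes smooth and strongly convex penalties, whereas the curvature $a^2$ of the loss $(y-ab)^2/2$ in $b$ is neither bounded nor bounded away from zero. Zhang and Li [4] analyze iterated linear programs, also through conditioning and Gaussian comparison.

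We use the leave-one-out, or cavity, method. The Newton step, the resolvent trace and the use of rotation invariance below come from the analysis of a single convex estimator by El Karoui and coauthors [5, 6]. Cui and Lu [7] treat iterated empirical risk minimization by nested leave-one-out arguments, and Dandi, Gamarnik, Pernice and Zdeborová [8] make the dynamical cavity method rigorous for first-order algorithms.

The simplification here is to stack all the iterates before removing any sample. One Newton step then gives every memory term, and two exact identities close the equations. A solution of these equations arises as a limit point, so it need not be constructed. We do not condition on the history, use a comparison theorem, nest cavities, or assume that covariance matrices are invertible.

**Summary of main results.**

- The saddle point equations of [1] reduce to two matrix identities (Section 3).
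- They have exactly one solution, and the associated Gaussian process describes AM for any fixed number of iterations (Theorem 1, Section 4).
- An uninformative initialization gives zero overlap with the targets at every finite time (Corollary 2, Subsection 4.1).

Complete proofs are in the appendices.

## 2 The model

Let $A,B\in\mathbb R^{P\times N}$ have $\mathcal N(0,1/N)$ entries and rows $A_\mu,B_\mu$. Let $u^\star,v^\star,u^{\rm n}\in\mathbb R^N$ have $\mathcal N(0,1)$ entries. All these entries are independent. For $|m_0|\le1$ and $\lambda>0$, put

$$
y_\mu=(A_\mu\cdot u^\star)(B_\mu\cdot v^\star),\qquad u^0=m_0u^\star+\sqrt{1-m_0^2}\,u^{\rm n},
$$

$$
\mathcal L(u,v)=\sum_{\mu=1}^P\ell(A_\mu\cdot u,B_\mu\cdot v;y_\mu)+\frac\lambda2\big(\|u\|^2+\|v\|^2\big).
$$

The number $T$ of iterations is fixed, while $N\to\infty$ and $P/N\to\kappa\in(0,\infty)$.

As in [1], the loss $\ell(a,b;y)$ is twice differentiable and convex in each of $a$ and $b$. The equations of [1] contain Gaussian averages of derivatives of $\ell$, whose existence is left implicit there. To make them meaningful, we assume that **the Hessian of $\ell$ is continuous and polynomially bounded**. Convexity in $y$ is not needed.

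## 3 Cavity analysis for alternating minimization

### 3.1 Alternating minimization as a triangular system

Put $n=2T$ and list the vectors in the order in which they appear:

$$
x=(x^{-2},x^{-1},x^0,x^1,\dots,x^n)=(u^\star,v^\star,u^0,\hat v^1,\hat u^1,\dots,\hat v^T,\hat u^T).
$$

Even indices carry $u$-vectors and odd indices carry $v$-vectors. Write $i\equiv j$ when $i$ and $j$ have the same parity. For a matrix $X$ indexed by $\{-2,\dots,n\}$, let $X_\parallel$ keep the entries with $i\equiv j$ and set the others to zero.

Let $M^j=A$ for even $j$ and $M^j=B$ for odd $j$. Sample $\mu$ sees $x$ through the linear map $W_\mu x=(M^j_\mu\cdot x^j)_j\in\mathbb R^{n+3}$. Define the *force* $g:\mathbb R^{n+3}\to\mathbb R^{n+3}$ by $g_j=0$ for $j\le0$ and, for $j\ge1$,

$$
g_j(c)=\begin{cases}\partial_2\ell(c_{j-1},c_j;c_{-2}c_{-1}),& j\text{ odd},\\ \partial_1\ell(c_j,c_{j-1};c_{-2}c_{-1}),& j\text{ even}.\end{cases}
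$$

Its Jacobian $D$ is lower triangular, and biconvexity makes its diagonal nonnegative. With $e=(u^\star,v^\star,u^0,0,\dots,0)$, the optimality conditions of (1) read

$$
F(x):=\lambda x+\sum_\mu W_\mu^{\mathsf T}g(W_\mu x)=\lambda e. \tag{2}
$$

Block $j$ of $F$ does not involve later blocks, and it is the gradient of a $\lambda$-strongly convex function of $x^j$. Thus (2) has exactly one solution.

At this solution, set $c_\mu=W_\mu x$, $D_\mu=D(c_\mu)$ and $G=(\lambda+\sum_\mu W_\mu^{\mathsf T}D_\mu W_\mu)^{-1}$. The order parameters are $\theta_N=(Q_N,\chi_N)$, where

$$
Q_N=\big(x^j\cdot x^i/N\big)_\parallel,\qquad \chi_N=\big(\operatorname{tr}G^{ji}/N\big)_\parallel .
$$

Call $\theta=(Q,\chi)$ *admissible* if $Q=Q_\parallel$ is positive semidefinite and $\chi=\chi_\parallel$ is lower triangular with nonnegative diagonal. The pair $\theta_N$ is admissible.

### 3.2 Outline of the proof

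Take the inner product of block $j$ of (2) with $x^i$, and take the block traces of $G\,\nabla F=I$. This gives two exact identities:

$$
\lambda(Q_N)_{ji}+\frac1N\sum_\mu g_j(c_\mu)c_{\mu,i}=0\qquad(j\ge1,\ i\equiv j), \tag{3}
$$

$$
\lambda\chi_N+\frac1N\sum_\mu\big(W_\mu GW_\mu^{\mathsf T}D_\mu\big)_\parallel=I. \tag{4}
$$

Removing a few samples shows that $c_\mu+\chi_Ng(c_\mu)$ is approximately Gaussian with covariance $Q_N$. The sums in (3) and (4) therefore become Gaussian averages, and every limit point of $\theta_N$ solves the saddle point equations (Appendix A). Monotonicity of $g_j$ in $c_j$ gives uniqueness and an a priori bound for these equations (Appendix B). It follows that $\theta_N$ converges, and rotation invariance turns the convergence of $Q_N$ into convergence of the coordinates (Appendix C). Appendix D supplies one further step, which the square loss does not need.

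### 3.3 The saddle point equations in matrix form

For admissible $\theta$, let $\xi\sim\mathcal N(0,Q)$ and define $c$ by

$$
c+\chi g(c)=\xi. \tag{5}
$$

This is solved uniquely, one coordinate at a time. Monotonicity gives

$$
|c_j|\le\Big|\xi_j-\sum_{i<j}\chi_{ji}g_i(c)\Big|+\chi_{jj}\,|g_j(c_{<j},0)|. \tag{6}
$$

Hence $c$ and $J=\partial c/\partial\xi=(I+\chi D)^{-1}$ are polynomially bounded in $(\xi,\chi)$. With $g$ and $D$ evaluated at $c$, define

$$
\Gamma=\kappa\,\mathbb E[DJ]_\parallel,\qquad C=\kappa\,\mathbb E[gg^{\mathsf T}]_\parallel .
$$

The relation $\chi DJ=I-J$ and Gaussian integration by parts give, for every admissible pair,

$$
\chi\Gamma=\kappa\,\mathbb E[I-J]_\parallel,\qquad \kappa\,\mathbb E[gc^{\mathsf T}]_\parallel=\Gamma Q-C\chi^{\mathsf T}. \tag{7}
$$

Let $Q_0$ be the covariance of $(u_1^\star,v_1^\star,u_1^0,0,\dots,0)$. The *saddle point equations* for an admissible pair are

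$$
\boxed{\ \chi(\lambda+\Gamma)=I,\qquad Q=\chi\,(C+\lambda^2Q_0)\,\chi^{\mathsf T}.\ } \tag{8}
$$

Given a solution, let $\eta\sim\mathcal N(0,C+\lambda^2Q_0)$ and define the effective process

$$
\mathsf x=\chi\eta=(\mathsf u^\star,\mathsf v^\star,\mathsf u^0,\mathsf v^1,\mathsf u^1,\dots,\mathsf v^T,\mathsf u^T).
$$

It has law $\mathcal N(0,Q)$ and obeys

$$
\mathsf x_j=\frac1{\lambda+\Gamma_{jj}}\Big(\eta_j-\sum_{i<j}\Gamma_{ji}\mathsf x_i\Big). \tag{9}
$$

**Relation to the replica equations.** For the $u$-variables, take $j=2t$ and $i=2s$ with $1\le s\le t$. The notation of [1] translates as follows.

| In [1] | Here |
|---|---|
| $q_u^{st},\ m_u^t,\ R^t$ | $Q_{ji},\ Q_{j,-2},\ Q_{j0}$ |
| $\hat q_u^{st},\ \hat m_u^t,\ \hat R^t$ | $(2\delta_{st}-1)\Gamma_{ji},\ -\Gamma_{j,-2},\ -\Gamma_{j0}$ |
| $\chi_u^{st},\ \hat\chi_u^{st}$ | $\chi_{ji},\ C_{ji}$ |
| $h^t,\ x_u^t,\ z^t,\ \phi_u^t+z^t$ | $\xi_j,\ \eta_j,\ -\chi_{jj}g_j,\ c_j$ |

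The $v$-variables correspond in the same way to odd indices. Equation (5) is the optimality condition for the scalar problems (36)–(39) of [1], and the envelope theorem gives $dL_u^t/dh^t=g_j$. So (9) is their recursion (34), and (8) is their system (42)–(43). The additional entries $\chi_{ji}$ with $i\le0$ do not enter (5) and are determined by $\Gamma$.

We read (42)–(43) with their index misprints corrected: $w^s,z^s$ replace $w^t,z^t$ in the prefactor of the off-diagonal $\hat\chi^{st}$, and $h,\partial_1$ replace $k,\partial_2$ in the $u$-equations.

## 4 Characterization of the limiting dynamics

**Theorem 1.** *In the setting of Section 2, the equations (8) have exactly one admissible solution. For every continuous $f:\mathbb R^{2T+3}\to\mathbb R$ of polynomial growth,*

$$
\frac1N\sum_{i=1}^Nf\big(\{\hat u^t_i\},\{\hat v^t_i\},u^0_i,u^\star_i,v^\star_i\big)\longrightarrow\mathbb E f\big(\{\mathsf u^t\},\{\mathsf v^t\},\mathsf u^0,\mathsf u^\star,\mathsf v^\star\big)\qquad\text{in }L^1 .
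$$

Taking expectations gives equation (44) of [1]. Convergence in $L^1$ also proves the self-averaging assumed there. In particular, the product cosine similarity tends in probability to $m_u^tm_v^t/\sqrt{q_u^{tt}q_v^{tt}}$ whenever the denominator is nonzero.

**Other factorized priors.** Suppose the entries of each target are i.i.d. with mean zero and variance one, but not Gaussian. The theorem still holds for bounded continuous $f$, with the same order parameters, when $\mathsf u^\star$ and $\mathsf v^\star$ in (9) are drawn from these priors. This is shown at the end of Appendix C.

### 4.1 No retrieval from an uninformative start

**Corollary 2** (Claim 1 of [1])**.** *If $m_0=0$, then $m_u^t=m_v^t=0$ for all finite $t$ and $\kappa$.*

*Proof.* Replace $(u^\star,v^\star)$ by $(-u^\star,-v^\star)$. This preserves the law of the model. It leaves $A$, $B$, $y$ and $u^0=u^{\rm n}$ unchanged, and hence every iterate. The overlaps $u^\star\cdot\hat u^t/N$ and $v^\star\cdot\hat v^t/N$ change sign, so their laws are symmetric. Their deterministic limits $m_u^t$ and $m_v^t$ are therefore zero. ∎

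The symmetry holds at every $N$ and for every biconvex loss, with no growth condition. It replaces the induction in Appendix B of [1].

## 5 Conclusion and discussion

The replica prediction for AM follows from one cavity estimate applied to the stacked optimality conditions. The memory kernel is the matrix of normalized block traces of their inverse Jacobian. Apart from regularity, the proof uses only that $g_j$ ignores later fields and is nondecreasing in $c_j$. It gives no convergence rate, and it does not address $\lambda=0$ or a number of iterations that grows with $N$.

## A Derivation of the saddle point equations

An event is *overwhelming* if its complement has probability $O(N^{-p})$ for every $p$. As in [10], write $X\prec Y$, or $X=O_\prec(Y)$, if $\|X\|\le N^\varepsilon Y$ is overwhelming for every $\varepsilon>0$. Matrix norms are operator norms unless marked otherwise. All estimates are uniform in their indices, so polynomially many of them hold simultaneously.

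We use three standard facts [11]:

- The norms $\|A\|,\|B\|$ have bounded moments and are $O(1)$ on an overwhelming event.
- For a standard Gaussian vector $z$ and a fixed matrix $H$, we have $z^{\mathsf T}Hz-\operatorname{tr}H\prec\|H\|_F$.
- The mean of $r$ independent centered variables of sub-Gaussian norm at most $\sigma$ is $O_\prec(\sigma r^{-1/2})$.

### A.1 Removing a block of samples

Put $r=\lfloor N^{1/10}\rfloor$ and $L=\exp\sqrt{\log N}$. Then $L\prec1$, while $L$ eventually exceeds every power of $\log N$. Let $\pi$ be smooth and equal to the identity on $[-L,L]$, with $|\pi|\le2L$, $0\le\pi'\le1$ and $|\pi''|\le1$. It acts on vectors coordinatewise.

Until Appendix D, suppose that $\ell$ has polynomially bounded third derivatives, and let $\bar g=g\circ\pi$, with Jacobian $\bar D$. This force has the following properties.

> **(P)** The components $\bar g_j$ vanish for $j\le0$, and $\bar D$ is lower triangular with nonnegative diagonal. Uniformly in the argument, $\bar g,\bar D\prec1$, and $\bar D$ has Lipschitz constant $O_\prec(r)$. The functions $\bar g,\bar D$ are polynomially bounded uniformly in $N$ and converge locally uniformly to $g,D$.

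For the induction in Appendix C, allow any horizon $n\le2T$, and multiply the last component $\bar g_n$ by $\tau\in\{0,1/N,\dots,1\}$. In this appendix $F,x,c_\mu,D_\mu,G$ and $\theta_N=\theta_N(\tau)$ refer to this modified force. Identities (3) and (4) hold for it as well.

For a set $S$ of samples, define $F_S,x_S,G_S$ and $\theta_S=(Q_S,\chi_S)$ by omitting the terms $\mu\in S$. Strong convexity gives, for all $w,w'$,

$$
\lambda\|w^j-w'^j\|\le\|F_S^j(w)-F_S^j(w')\|+O_\prec(1)\sum_{i<j}\|w^i-w'^i\| .
$$

Forward substitution yields

$$
w-w'\prec\|F_S(w)-F_S(w')\|,\qquad G_S\prec1,\qquad x_S\prec\sqrt N. \tag{A.1}
$$

In the same way, the solution of $c+\chi_S\bar g(c)=\xi$ is $O_\prec(1)$-Lipschitz in $\xi$, and $(I+\chi_S\bar D)^{-1}\prec1$.

**Lemma A.1.** *If $|S|\le2r$ and $\mu\in S$, then*

$$
c_\mu+\chi_S\bar g(c_\mu)-W_\mu x_S\prec r^{-2},\qquad \theta_S-\theta_N\prec r^{-1}, \tag{A.2}
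$$

$$
W_\mu GW_\mu^{\mathsf T}-(I+\chi_ND_\mu)^{-1}\chi_N\prec r^{-1}. \tag{A.3}
$$

*Proof.* The Gaussian rows in $W_\mu$ are independent of $G_S$ and of all other rows. Concentration of linear and quadratic forms gives, for every $\nu$,

$$
W_\nu G_SW_\mu^{\mathsf T}-\delta_{\mu\nu}\chi_S\prec N^{-1/2}. \tag{A.4}
$$

Consider the Newton step $d=-G_S\sum_{\mu\in S}W_\mu^{\mathsf T}\bar g(c_\mu)$, which is chosen so that $F_S(x)=\lambda e+G_S^{-1}d$. We have $d\prec r$, and (A.4) gives $W_\nu d\prec rN^{-1/2}$ for $\nu\notin S$. In the Taylor expansion of $F_S$ at $x_S$, each force therefore has remainder $O_\prec(r^3/N)$. Thus

$$
F_S(x_S+d)=\lambda e+G_S^{-1}d+O_\prec(r^3N^{-1/2})=F_S(x)+O_\prec(r^{-2}).
$$

By (A.1), $x=x_S+d+O_\prec(r^{-2})$. Applying $W_\mu$ and (A.4) proves the first bound in (A.2). We also obtain $Q_S-Q_N\prec rN^{-1/2}$, and $c_\nu-W_\nu x_S\prec r^{-2}$ for $\nu\notin S$.

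The Jacobians of the forces outside $S$ thus change by $O_\prec(r^{-1})$, and the resolvent identity gives

$$
G=G_S-G_S\sum_{\mu\in S}W_\mu^{\mathsf T}D_\mu W_\mu\,G+O_\prec(r^{-1}).
$$

The middle term has rank $O(r)$ and norm $O_\prec(1)$. Taking normalized block traces completes (A.2).

Finally, take $S=\{\mu\}$ and multiply the last display by $W_\mu$ on the left and $W_\mu^{\mathsf T}$ on the right. By (A.4) and (A.2), $(I+\chi_ND_\mu)W_\mu GW_\mu^{\mathsf T}=\chi_N+O_\prec(r^{-1})$. This proves (A.3). ∎

### A.2 Closing the equations

Partition the samples into blocks $S$ of sizes between $r$ and $2r$. Given $e$ and the rows outside $S$, the vectors $\xi_\mu=W_\mu x_S$, $\mu\in S$, are i.i.d. $\mathcal N(0,Q_S)$.

Solve (5) with force $\bar g$, kernel $\chi_S$ and input $\xi_\mu$. By Lemma A.1, the summands of (3) and (4) equal the resulting $\bar g_jc_i$ and $(I-J)_\parallel$, up to $O_\prec(r^{-1})$. Within a block these quantities are conditionally independent, with sub-Gaussian norms $O_\prec(1)$. Writing $\mathbb E_S$ for their conditional expectation, we obtain

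$$
\begin{aligned}
\lambda(Q_N)_{ji}+\sum_S\frac{|S|}N\,\mathbb E_S[\bar g_jc_i]&\prec r^{-1/2}\qquad(j\ge1,\ i\equiv j),\\
\lambda\chi_N+\sum_S\frac{|S|}N\,\mathbb E_S[I-J]_\parallel-I&\prec r^{-1/2}.
\end{aligned} \tag{A.5}
$$

Changing $\tau$ by $1/N$ changes $F$, and hence $x$, by $O_\prec(N^{-1/2})$. It therefore changes each $D_\mu$, and hence $G$, by $O_\prec(rN^{-1/2})$. So

$$
\theta_N(\tau+1/N)-\theta_N(\tau)\prec r^{-1}. \tag{A.6}
$$

Let $\Omega_N$ be the overwhelming event on which the following hold for all horizons, all grid values $\tau$, all blocks $S$ of the partition and all $\mu\in S$:

- The errors in (A.2), (A.5) and (A.6) are at most $r^{-1/3}$.
- The matrix $(e^j\cdot e^i/N)_\parallel$ is within $r^{-1/3}$ of $Q_0$.
- We have $|\xi_{\mu,j}|\le(Q_S)_{jj}^{1/2}\log N$ for all $j$.

**Lemma A.2.** *Along a sequence of realizations in $\Omega_N$ with $N\to\infty$, suppose that $\tau_N\to\tau$ and $\theta_N(\tau_N)\to\theta$. Then $\theta$ solves (8) with $g_n$ replaced by $\tau g_n$.*

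*Proof.* The pairs $\theta_S$ converge to $\theta$ uniformly in $S$. Write $\xi=Q_S^{1/2}Z$ with $Z$ standard Gaussian. By (P) and (6), dominated convergence applies to (A.5).

In view of (7), the second line of (A.5) becomes $\chi(\lambda+\Gamma)=I$. The first line says that $(\lambda+\Gamma)Q$ and $C\chi^{\mathsf T}$ agree in the rows $j\ge1$. The symmetric matrix $(\lambda+\Gamma)Q(\lambda+\Gamma)^{\mathsf T}$ therefore agrees with $C$ in these rows and columns. On the remaining block $i,j\le0$ it equals $\lambda^2Q_0$, because those rows of $\Gamma$ vanish. So it equals $C+\lambda^2Q_0$, which proves (8). ∎

## B Boundedness and uniqueness of solutions

**Lemma B.1.** *Suppose that (8) has a unique solution at horizon $n-1$. At horizon $n$, replace $g_n$ by $\tau g_n$. Then the solutions of (8) are bounded uniformly in $\tau\in[0,1]$, and there is at most one for each $\tau$.*

The uniqueness argument compares two solutions in $L^2$, in the spirit of the Hilbert space formulation of [3].

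*Proof.* Absorb $\tau$ into $g_n$. By triangularity, deleting the last row and column of a solution gives the solution at horizon $n-1$. The law of $(\xi_{<n},c_{<n})$ is therefore fixed.

*The last row of $\chi$.* By (7), the first equation in (8) reads $\lambda\chi+\kappa\mathbb E[I-J]_\parallel=I$. Compute the last row of $J$ from $(I+\chi D)J=I$ and substitute it. This gives

$$
\lambda\chi_{nn}+\kappa\,\mathbb E\frac{\chi_{nn}D_{nn}}{1+\chi_{nn}D_{nn}}=1, \tag{B.1}
$$

$$
\lambda\chi_{nl}+\kappa\,\mathbb E\,\frac{\sum_{i=l}^{n-1}\big(\chi_{ni}(DJ)_{il}+\chi_{nn}D_{ni}J_{il}\big)}{1+\chi_{nn}D_{nn}}=0\qquad(l<n,\ l\equiv n). \tag{B.2}
$$

Given the law of $c$, the left side of (B.1) is strictly increasing in $\chi_{nn}$, so it determines $\chi_{nn}\in(0,1/\lambda]$. In (B.2), the entries $J_{il}$ and $(DJ)_{il}$ involve only horizon $n-1$. The coefficient of $\chi_{nl}$ is at least $\lambda$, since $(DJ)_{ll}\ge0$. Solving in decreasing order of $l$ shows that *the law of $c$ determines $\chi$, and bounds on the moments of $c$ give a bound on $\chi$.*

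*Boundedness.* Equations (7) and (8) and monotonicity give

$$
\lambda Q_{nn}=-\kappa\,\mathbb E[g_nc_n]\le\kappa\,\|g_n(c_{<n},0)\|_{L^2}\|c_n\|_{L^2}.
$$

Also $\kappa\mathbb E(\chi g)_n^2=(\chi C\chi^{\mathsf T})_{nn}\le Q_{nn}$, so (5) gives $\|c_n\|_{L^2}\le(1+\kappa^{-1/2})Q_{nn}^{1/2}$. Thus $Q$ and $\|c_n\|_{L^2}$ are bounded.

It follows that the memory term

$$
\omega=\sum_{i<n}\chi_{ni}g_i=\xi_n-c_n-\chi_{nn}g_n(c)
$$

is bounded in probability, uniformly over solutions. It lies in the fixed finite-dimensional space spanned by the $g_i$, $i<n$, whose elements have all moments. Hence it is bounded in every $L^p$: otherwise a subsequence of $\omega/\|\omega\|_{L^p}$ would converge both to zero in probability and to a unit vector of that space. By (6), $c_n$ is bounded in every $L^p$. So $\chi$ is bounded.

*Uniqueness.* Let $\theta,\theta'$ be solutions for the same $\tau$. Write $\xi_n$ as its $L^2$ projection on the span of $\xi_{<n}$ plus $\sigma Z$, where $\sigma\ge0$ and $Z$ is an independent standard Gaussian. Construct $\xi'_n$ from the same $\xi_{<n}$ and $Z$, with coefficient $\sigma'\ge0$. Couple $\eta$ and $\eta'$ in the same way, and put $\mathsf x=\chi\eta$ and $\mathsf x'=\chi'\eta'$. Primed and unprimed variables then agree before index $n$. Moreover,

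$$
\Delta_1:=\mathbb E\xi_n\xi_n'-\mathbb E\mathsf x_n\mathsf x_n'\ge0,\qquad \Delta_2:=\mathbb E\eta_n\eta_n'-\kappa\,\mathbb Eg_ng_n'\ge0 .
$$

Indeed, $\xi$ and $\mathsf x$ have equal second moments, as do $\xi'$ and $\mathsf x'$. The projections on earlier coordinates therefore contribute equally to the two terms of $\Delta_1$. The residuals contribute $\sigma\sigma'$ to the first term and, by Cauchy–Schwarz, at most $\sigma\sigma'$ to the second. The same argument applies to $\Delta_2$ on the indices $i\ge1$, $i\equiv n$. There $\eta$ has the second moments of $\sqrt\kappa\,g$, and the other coordinates of $\eta$ are independent of these.

Gaussian integration by parts and $\Gamma'\mathsf x'=\eta'-\lambda\mathsf x'$ give

$$
\kappa\,\mathbb Eg_n'\xi_n=\sum_i\Gamma'_{ni}\,\mathbb E\xi_i'\xi_n=\mathbb E(\eta_n'-\lambda\mathsf x_n')\mathsf x_n+\Gamma'_{nn}\Delta_1 .
$$

The definition of $C'$ gives

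$$
\kappa\,\mathbb Eg_n'(\chi g)_n=\mathbb E\eta_n'\mathsf x_n-\chi_{nn}\Delta_2 .
$$

Since $\Gamma'_{nn},\chi_{nn}\ge0$, subtraction yields $\kappa\mathbb Eg_n'c_n\ge-\lambda\mathbb E\mathsf x_n'\mathsf x_n$. The same holds with the solutions exchanged, and equality holds when a solution is paired with itself. Therefore

$$
\kappa\,\mathbb E(g_n-g_n')(c_n-c_n')+\lambda\,\mathbb E(\mathsf x_n-\mathsf x_n')^2\le0 .
$$

Both integrands are nonnegative, so $\mathsf x=\mathsf x'$ and $g=g'$ almost surely. Hence $Q=Q'$ and $C=C'$, and the couplings give $\xi=\xi'$ and $\eta=\eta'$. Finally,

$$
\kappa\,\mathbb E(c_n-c_n')^2=\kappa\,\mathbb E\big((\chi-\chi')g\big)_n^2\le\mathbb E\big((\chi-\chi')\eta\big)_n^2=0 .
$$

So $c=c'$, and (B.1)–(B.2) give $\chi=\chi'$. ∎

## C Proof of Theorem 1

**Convergence of the order parameters.** Fix any sequence of realizations in $\Omega_N$. We show by induction on $n$ that (8) has a unique solution and that $\theta_N(1)$ converges to it. The step is a continuity argument of the kind used for local laws [10]. For $n=0$ the force vanishes, and the limit is $(Q_0,I/\lambda)$.

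For $n\ge1$, Lemma B.1 provides a constant $K$ strictly larger than the norm of every solution for every $\tau$. Let $\tau_N$ be the first grid point at which $\|\theta_N(\tau)\|\ge K$, or $\tau_N=1$ if there is none.

At $\tau=0$, the last rows of $Q_N$ and $\chi_N$ are $0$ and $(0,\dots,0,1/\lambda)$. So $\theta_N(0)$ is bounded by the induction hypothesis, and (A.6) shows that $\theta_N(\tau_N)$ is bounded. By Lemma A.2, all its limit points are solutions, so they have norm less than $K$. Thus $\tau_N=1$ for large $N$. A solution at $\tau=1$ therefore exists, and its uniqueness gives convergence. Since the realizations were arbitrary, the convergence is uniform on $\Omega_N$.

**Removal of the cutoff.** Take $n=2T$ and $\tau=1$. On $\Omega_N$ the pairs $\theta_S$ are bounded, and (A.2) gives $c_\mu+\chi_S\bar g(c_\mu)=O(\log N)$. By (6),

$$
\max_\mu\|c_\mu\|\le(\log N)^{O(1)}<L. \tag{C.1}
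$$

The cutoff is inactive, so $x$ solves (2) and is the AM trajectory.

**Convergence of the coordinates.** For every realization, strong convexity bounds the AM iterates by

$$
\lambda\|x^j\|\le\|M^j\|\Big(\sum_\mu g_j(c_{\mu,<j},0)^2\Big)^{1/2}\qquad(j\ge1).
$$

So $\|x\|$ is at most a polynomial in $N,\|A\|,\|B\|,\|e\|$. The complement of an overwhelming event thus contributes nothing to the limits of moments, and the matrix $Q_N$ of the AM trajectory converges to $Q$ in every $L^p$.

Let $U$ and $V$ be the matrices whose columns are the even and the odd blocks of $x$. For orthogonal $O$, the substitution $(A,u^\star,u^0)\mapsto(AO^{\mathsf T},Ou^\star,Ou^0)$ preserves the law of the model and sends $(U,V)$ to $(OU,V)$. Similarly, $V$ can be rotated alone. Consequently $(U,V)$ has the same law as

$$
\Big(Z_u(Z_u^{\mathsf T}Z_u/N)^{-1/2}(U^{\mathsf T}U/N)^{1/2},\ \ Z_v(Z_v^{\mathsf T}Z_v/N)^{-1/2}(V^{\mathsf T}V/N)^{1/2}\Big),
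$$

where $Z_u,Z_v$ are standard Gaussian matrices, independent of each other and of $(U,V)$.

The factors multiplying $Z_u$ and $Z_v$ converge to the square roots of the two parity blocks of $Q$. The law of large numbers now gives the convergence in Theorem 1 in probability. Each $x^j$ is uniformly oriented, and $\|x^j\|^2/N$ has bounded moments, so the coordinates of $x^j$ have bounded moments too. This gives uniform integrability, and hence convergence in $L^1$. ∎

For the other priors of Section 4, condition on $e$. The proof that $Q_N\to Q$ in probability uses only that the normalized Gram matrix of $e$ converges to $Q_0$. Rotations fixing $e$ show that the components of the iterates orthogonal to $u^\star,u^0$, respectively $v^\star$, are uniformly oriented. As above, the iterates can then be represented as linear combinations of the blocks of $e$ and of independent Gaussian vectors, with limiting coefficients determined by $Q$. The law of large numbers applies again.

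## D Losses without a third derivative

Now assume only the conditions of Section 2. Put $\tilde g=g\circ\pi$, and let $\bar g$ be its convolution with a smooth, compactly supported probability density at scale $1/r$. Then (P) holds. The preceding arguments prove existence and uniqueness for (8), the convergence of $\theta_N$, and (C.1) for the smoothed system.

Mark the quantities of the system with force $\tilde g$ by a tilde. Since $\tilde g-\bar g\prec1/r$, (A.1) gives $\tilde x-x\prec\sqrt N/r$. Hence $\tilde Q_N\to Q$ on overwhelming events. It remains to show that the cutoff is inactive for $\tilde x$.

By (C.1), all but $O_\prec(N/r^2)$ samples satisfy $\|\tilde c_\mu\|\le(\log N)^{O(1)}$. Delete the exceptional samples from the sum in $\tilde G^{-1}$. By forward substitution, the inverse of the resulting matrix has norm at most $(\log N)^{O(1)}$. It differs from $\tilde G$ by a matrix of rank $O_\prec(N/r^2)$ and norm $O_\prec(1)$. Thus $\|\tilde\chi_N\|\le(\log N)^{O(1)}$ on an overwhelming event.

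We next use a divergence calculation like that of Bellec and Shen [9] for a single estimator, together with Meyer's inequality [12, Section 1.5]. The inequality states the following. If $z\in\mathbb R^N$ is standard Gaussian, $\varphi:\mathbb R^N\to\mathbb R^N$ is $C^1$ with polynomially bounded derivative, and $p\ge2$, then

$$
\mathbb E|z\cdot\varphi-\operatorname{div}\varphi|^p\le K_p\,\mathbb E\big[\|\varphi\|^p+\|\nabla\varphi\|_F^p\big],
$$

where $K_p$ depends only on $p$.

Apply it to $z=\sqrt N M_\mu^j$ and $\varphi=(\tilde x^j-\tilde x^j_{\{\mu\}})/\sqrt N$, conditionally on the other variables. By (A.1), which needs only first derivatives of the force, $\varphi\prec N^{-1/2}$. Differentiating (2) gives

$$
N\,\nabla\varphi=-\sum_{i\equiv j}\tilde G^{ji}\,\tilde g_i(\tilde c_\mu)+H.
$$

The matrix $H$ comes from differentiating $W_\mu$ inside the force. It has rank at most $n+3$ and norm $O_\prec(\sqrt N)$. Hence

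$$
\|\nabla\varphi\|_F\prec N^{-1/2},\qquad \operatorname{div}\varphi=-\big(\tilde\chi_N\tilde g(\tilde c_\mu)\big)_j+O_\prec(N^{-1/2}).
$$

The implicit factors are polynomials in $L,\|A\|,\|B\|,\|e\|/\sqrt N$, so these bounds also hold in every $L^p$, up to factors $N^{o(1)}$. Meyer's and Markov's inequalities give

$$
\tilde c_\mu+\tilde\chi_N\tilde g(\tilde c_\mu)-W_\mu\tilde x_{\{\mu\}}\prec N^{-1/2}.
$$

The vector $W_\mu\tilde x_{\{\mu\}}$ is conditionally Gaussian, with covariance $\tilde Q_N+O_\prec(N^{-1/2})$. It is therefore $O(\log N)$ on an overwhelming event. By (6), $\max_\mu\|\tilde c_\mu\|\le(\log N)^{O(1)}<L$. So $\tilde x$ is the AM trajectory on an overwhelming event, and the last step of Appendix C completes the proof. ∎
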